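# How Far Can Two Walk Together: Tight Bounds for Untrackable Everlasting Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor and Vexler (FORC 2020) defined *untrackable* mechanisms, for which $k$ reports of one user are hard to tell apart from $k$ reports split between two users. Their main open problem asks how untrackable a mechanism can be if it must also be accurate and private forever.

We solve this problem up to constant factors for single bits, for every $k$ and all untrackability parameters $(\gamma,\delta)$. We also solve it for histograms when $\gamma=0$, the setting of their histogram mechanism. The lower bounds allow mechanisms that change their state.

Let $L$ be the ratio between the number of users and the number needed for a single locally private collection. For histograms we improve $\delta=\tilde O(k^2/L)$ to the optimal $\Theta(\min\{k^2/L^2,1/L\})$, and strengthen approximate privacy to pure privacy. For single bits we raise the number of reports protected by a constant pure untrackable parameter from order $\sqrt L$ to the optimal order $L$. Finally, we give a histogram mechanism that allows a cryptographically small $\delta$, together with a nearly matching lower bound.

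## 1 Introduction

Noise that is remembered can serve as a name. Consider a vendor that asks its users every day whether they have enabled some sensitive feature. If each answer is randomized afresh, averaging a user's answers eventually reveals the truth. The usual remedy is to randomize once, store the result, and derive every later answer from it.

Suppose now that Alice reports sometimes from home and sometimes from a clinic. The reports from the two addresses depend on the same stored value. An observer can test for this dependence and conclude that one person visits both places, without ever learning her private bit.

Naor and Vexler [1] formalized this danger and gave two mechanisms that limit it: Bitwise Everlasting Privacy for single bits, and Report Noisy Inner Product (RNIP) for histograms. They asked whether these are optimal, whether accuracy and everlasting privacy force a lower bound on trackability, and whether a changing state helps. We address all three questions.

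### 1.1 Our Contributions

Suppose $n$ users hold $d$-bit values, and every frequency must be estimated to within $\alpha$ with probability $1-\beta$. Put

$$N=\frac{\ln(2^d/\beta)}{\alpha^2\varepsilon^2},\qquad L=\frac nN .$$

A single $\varepsilon$-locally private collection takes $\Theta(N)$ users. Our main result gives the factor by which preventing tracking increases this number.

**Theorem 1.1 (informal).** *The number of users needed to collect a bit with $\varepsilon$-everlasting privacy and $(\gamma,\delta)$-untrackability for $k$ reports is $\Theta(N/\Lambda)$, where*

$$\Lambda=\min\left\{1,\ \delta+\frac{\sqrt\delta}{k}+\frac{\gamma}{k\ell}+\frac{\min\{\gamma,\gamma^2\}}{k}\right\},\qquad \ell=\min\{k,\ln(e/\delta)\}.\tag{1.1}$$

*The lower bound holds for every $d$. When $\gamma=0$ it is attained for every $d$.*

The formal statement is Theorem 3.4. Each of the four summands comes from a different way of reporting. In the two settings of [1], for $L$ above an absolute constant, the theorem gives the following.

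| Setting | Bound in [1] | Optimal value |
|---|---|---|
| Histograms, $\gamma=0$: least $\delta$ | $\tilde O(k^2/L)$ | $\Theta(\min\{k^2/L^2,\,1/L\})$ |
| One bit, $\delta=0$, $k\le L^{1/3}$: least $\gamma$ | $O(k/\sqrt L)$ | $\Theta(k^2/L)$ |
| One bit, $\delta=0$, $L^{1/3}\le k\le L$: least $\gamma$ | $O(k/\sqrt L)$ | $\Theta(\sqrt{k/L})$ |
| One bit, $\delta=0$, $k\ge L$: least $\gamma$ | $O(k/\sqrt L)$ | $\Theta(k/L)$ |

The first row shows that when $\gamma=0$, polynomially many users cannot achieve a negligible $\delta$. A positive $\gamma$ removes this obstacle, at a price that grows with the domain.

**Theorem 1.2 (informal).** *For $0<\gamma\le1/2$ and negligible $\delta>0$, the number of users needed for $(\gamma,\delta)$-untrackable histograms with approximate everlasting privacy is*

$$\frac{k\,\min\{2^{d/2},1/\alpha\}}{\gamma\,\alpha^2\varepsilon^2},$$

*up to factors polynomial in $d$ and in the logarithms of the other parameters.*

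Theorems 3.5 and 6.2 give the formal statements.

Section 3 states the model and the bounds, and Section 4 presents the inequality behind the main lower bound. The mechanisms are in Sections 5 and 6. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, $0<\alpha\le1/16$, $0<\beta\le1/10$, $k\ge2$, $\gamma\ge0$ and $0\le\delta\le1$. When $\delta=0$ we set $\ell=k$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We write $Q(f)$ for the expectation of $f$ under $Q$, $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$, and $x_\pm$ for $\max\{\pm x,0\}$.

### 2.1 Differential Privacy

Two distributions are *$(\gamma,\delta)$-close* if $P(E)\le e^\gamma P'(E)+\delta$ and $P'(E)\le e^\gamma P(E)+\delta$ for every event $E$. Integrating over level sets gives

$$P(G)\le e^\gamma P'(G)+\delta\|G\|_\infty\qquad\text{for every bounded }G\ge0,\tag{2.1}$$

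and likewise with $P$ and $P'$ exchanged. A randomized map is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if its output distributions on any two inputs are $(\varepsilon,0)$-close. Closeness is preserved by post-processing.

**Theorem 2.1 (Advanced composition [16]).** *If $P_i$ and $P_i'$ are $(\gamma,\delta)$-close for each $i\in[m]$, then for every $\delta'\in(0,1)$ the two product distributions are $\big(\sqrt{2m\ln(1/\delta')}\,\gamma+m\gamma(e^\gamma-1),\ m\delta+\delta'\big)$-close.*

### 2.2 Background

Storing a private state and randomizing it again for each report goes back to RAPPOR [2]. Later schemes of this kind [3, 4, 5] improve the accuracy or the treatment of changing values, in some cases through asymmetric noise. Re-identification is studied under other definitions in [7, 8]. We know of no improvement on the untrackability bounds of [1], and of no earlier lower bound that covers all mechanisms.

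**Histogram Mechanisms:** The noisy inner product of Section 6 is the randomizer behind RNIP, and comes from [9, 10, 11]. Letting users send information at only a few collections appears in [6]. Nearly orthogonal codewords are a standard way to encode values [9]. The dimension $1/\alpha^2$ that arises in Theorem 3.5 is familiar from deterministic sketches for point queries [13].

**Lower Bound Techniques:** We pass from the divergence of one report to a number of users in the usual way [9, 12]. The new step is to bound that divergence using untrackability. Our reduction to permanent states follows the sampling idea of the finite de Finetti theorem [14]. The product statistics in Appendix C are of the kind used in two-sample testing by betting [15].

## 3 Stateful Mechanisms and Limits on Preventing Tracking

### 3.1 Definitions

A *mechanism* maps a value $u\in\{0,1\}^d$ to a random stream of reports $X_1,X_2,\dots$ from a countable set. The joint law is arbitrary, so the mechanism may update its state and consult the time. Users run the mechanism independently, without shared randomness. A *permanent state* mechanism draws a state once, and its reports are i.i.d. given that state.

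**Definition 3.1 (Everlasting Privacy).** A mechanism has $(\varepsilon,\delta_0)$-everlasting privacy if, for every $T$, the laws of $(X_1,\dots,X_T)$ on any two values are $(\varepsilon,\delta_0)$-close. We omit $\delta_0$ when it is zero.

**Definition 3.2 (Untrackability).** Let $X,X'$ be independent streams generated from the same value. A mechanism is $(\gamma,\delta)$-untrackable for $k$ reports if, for every value and all disjoint sets of times $J,J'$ with $|J|+|J'|\le k$, the laws of $(X_J,X_{J'})$ and $(X_J,X'_{J'})$ are $(\gamma,\delta)$-close.

**Definition 3.3 (Accuracy).** A mechanism is $(\alpha,\beta)$-accurate for $n$ users if for each time $t$ there is an aggregator with the following property. For any $n$ values, with frequency vector $p$, it maps the $n$ reports of time $t$ to a vector $\tilde p$ such that $\|\tilde p-p\|_\infty\le\alpha$ with probability at least $1-\beta$.

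### 3.2 Tracking Bounds

**Theorem 3.4 (Optimal trade-off).** *Let $\Lambda$ be as in (1.1).*

*(i) Suppose a mechanism is $(\alpha,\beta)$-accurate for $n$ users, has $(\varepsilon,\delta_0)$-everlasting privacy with $\delta_0\le1/(100n)$, and is $(\gamma,\delta)$-untrackable for $k$ reports. Then $n\Lambda\ge cN$.*

*(ii) Suppose $n\Lambda\ge CN$, and either $d=1$ or $\gamma=0$. Then some permanent state mechanism has these three properties, with $\delta_0=0$.*

Large domains impose a further cost.

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.4(i), with $\gamma\le1/2$. Let $m=\min\{2^d-1,\lfloor1/(128\alpha^2)\rfloor\}$. Then*

$$n\left(\frac{\gamma}{k\sqrt m}+\sqrt\delta\right)\ge\frac{c}{\alpha^2\varepsilon^2}.$$

Both lower bounds are proved in Appendix B. Theorem 3.4(ii) follows from Sections 5.2 and 6.2.

### 3.3 Discussion

In [1] the two-user probability of an event is written as a product over its two projections. We read this as its probability under the product law, as the proofs of composition and of RNIP in [1] do.

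The definition in [1] is also phrased for the first $k$ reports. For permanent state mechanisms, which include all the mechanisms analyzed there, it is equivalent to Definition 3.2. For general mechanisms it is important to allow arbitrary times. A user could draw $k$ independent reports and replay them cyclically. The first $k$ would be perfectly untrackable, although the reports at times $1$ and $k+1$ always coincide. Our lower bounds for changing states concern Definition 3.2, while our mechanisms satisfy both versions.

As in [1], each estimate uses only the current collection, which is appropriate when the participating population varies. The lower bounds do not need an infinite stream: if there are only $T$ collections, they hold with $\delta$ replaced by $\min\{1,\delta+k^2/T\}$.

## 4 What One Report Reveals About the State

The tight chaining theorem of [1] bounds the leakage of a report that is generated privately from a private state. We prove an analogue in which the reports are only assumed to be untrackable.

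A *state model* consists of a random state $s\sim\pi$ and a report distribution $Q_s$ for each state. Let $Q=\mathbb E\,Q_s$ and $j=\lfloor k/2\rfloor\ge k/3$. Given states $s$ and $s'$, draw independently

$$Y_1,\dots,Y_j\sim Q_s,\qquad Y_1',\dots,Y_j'\sim Q_{s'}.$$

In the *one-user experiment* $s'=s$. In the *two-user experiment* $s'$ is an independent copy of $s$. We write $\mathbb E_1$ and $\mathbb E_2$ for the corresponding expectations. The model is $(\gamma,\delta)$-untrackable if the two laws of the $2j$ reports are $(\gamma,\delta)$-close.

**Theorem 4.1.** *Consider a $(\gamma,\delta)$-untrackable state model with $\delta>0$. Let $W$ be a function of the state with $|W|\le1$ and $\mathbb EW=0$, and let $g(y)=\mathbb E[W\mid Y_1=y]$. Then $Q(g^2)\lesssim\Lambda$.*

If the law of the state is multiplied by $1+2\varepsilon W$, the law of a report is multiplied by $1+2\varepsilon g$. The theorem therefore says that a change of private value moves one report by only $O(\varepsilon^2\Lambda)$ in $\chi^2$-divergence.

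The proof, in Appendix C, combines two tracking attacks. Reports on which $|g|$ is small are handled by comparing the two sets of reports in pairs. Reports on which $|g|$ is large are rare, and are handled by testing whether both sets contain unusually many of them.

## 5 Mechanisms for a Single Bit

**One-Sided Reports.** Fix $0<\theta\le1/12$ and $0<q\le1/2$. A user with bit $u\in\{0,1\}$ becomes permanently *silent* with probability $\theta_u=\theta(1+\varepsilon u/2)$. A silent user always reports $0$. Any other user reports a fresh $\mathrm{Ber}(q)$ bit each time. From the average report $\bar X$, the aggregator outputs

$$\tilde p_1=\frac{2(1-\theta-\bar X/q)}{\theta\varepsilon},\qquad \tilde p_0=1-\tilde p_1 .$$

The reason for the asymmetry is that a single $1$ already determines the state. Further ones give a tracker no additional evidence.

**Bitwise Everlasting Privacy.** This is the mechanism of [1], which we analyze more sharply. Write the private bit as $u\in\{\pm1\}$ and fix $0<a,b\le1/2$. The state $s\in\{\pm1\}$ has mean $au$, and each report is a $\pm1$ bit with mean $bs$. The aggregator estimates the average of the private bits by $\bar X/(ab)$.

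### 5.1 Privacy, Accuracy and Trackability

**Theorem 5.1.** *One-Sided Reports has the following properties.*

*(i) It has $\varepsilon$-everlasting privacy.*

*(ii) It is $(\alpha,\beta)$-accurate if $nq\theta^2\ge CN$.*

*(iii) For every $k$, it is $\big(2\ln(1+2\theta e^{2qk}),\,0\big)$-untrackable for $k$ reports.*

**Theorem 5.2.** *If $kb^2\le1$, Bitwise Everlasting Privacy is $(Cb^2k\ell,\delta)$-untrackable for $k$ reports, for every $\delta\in[0,1]$. With $a=\tanh(\varepsilon/2)$ it has $\varepsilon$-everlasting privacy, and it is $(\alpha,\beta)$-accurate if $nb^2\ge CN$.*

The proofs are in Appendix D.

### 5.2 Parameter Selection

Given $\gamma>0$, run One-Sided Reports with

$$\theta=\frac{\min\{\gamma,1\}}{12},\qquad q=\min\left\{\frac12,\frac{\max\{\gamma,1\}}{8k}\right\}.$$

For $\gamma\le1$ its untrackable parameter is at most $4\theta e^{1/4}\le\gamma$. For $\gamma\ge1$ it is at most $4\theta+4qk\le\gamma$. Since $q\theta^2\gtrsim\min\{1,\min\{\gamma,\gamma^2\}/k\}$, this attains the fourth summand of (1.1), capped at $1$.

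For $\gamma\le1$, Theorem 5.2 with $b^2=c\gamma/(k\ell)$ attains the third summand. For $\gamma>1$ the third summand is at most the fourth.

The number of reports need not be known in advance. With $\theta=1/12$ and $q=C/L$, a single accurate mechanism is $(O(1+k/L),0)$-untrackable for all $k$ simultaneously.

## 6 Mechanisms for Histograms

**Rare Inner Product.** Fix $\rho,q\in(0,1]$. A user with value $u$ stores a uniform $v\in\{0,1\}^d$ and the bit $B=\langle v,u\rangle\oplus x$, where $x\sim\mathrm{Ber}(1/(e^\varepsilon+1))$. Independently, the user becomes permanently *active* with probability $\rho$. At each collection an active user sends $(v,B)$ with probability $q$. In all other cases the report is $\bot$. The aggregator outputs

$$\tilde p_w=\frac{1}{n\rho q\tanh(\varepsilon/2)}\sum_{\text{reports }(v,B)}(-1)^{\langle v,w\rangle\oplus B}.$$

**Coded Bitwise Reports.** Fix codewords $\phi(u)\in\{\pm1\}^M$ with $|\langle\phi(u),\phi(w)\rangle|\le\alpha M/2$ for all $u\ne w$. The Hadamard code achieves $M=2^d$. By Hoeffding's inequality and a union bound, a random code achieves $M=O(d/\alpha^2)$. We use the shorter of the two.

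The user runs an independent copy of Bitwise Everlasting Privacy on each coordinate of $\phi(u)$, and reports all $M$ bits. From the average report $\bar X$, the aggregator outputs $\tilde p_w=\langle\bar X,\phi(w)\rangle/(Mab)$.

### 6.1 Privacy, Accuracy and Trackability

**Theorem 6.1.** *Rare Inner Product has the following properties.*

*(i) It has $\varepsilon$-everlasting privacy.*

*(ii) It is $(\alpha,\beta)$-accurate if $n\rho q\ge CN$.*

*(iii) It is $(0,2\rho)$-untrackable for any number of reports. If $\rho=1$, it is $(0,k^2q^2/4)$-untrackable for $k$ reports.*

**Theorem 6.2.** *Let $0<\gamma\le1$ and $0<\delta,\delta_0\le1/2$. For suitable $a$ and $b$, Coded Bitwise Reports has $(\varepsilon,\delta_0)$-everlasting privacy, is $(\gamma,\delta)$-untrackable for $k$ reports, and is $(\alpha,\beta)$-accurate whenever*

$$n\ge CN\cdot\frac{k\sqrt M}{\gamma}\,\ln\frac1{\delta_0}\,\ln^{3/2}\frac{2M}{\delta}.$$

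The proofs are in Appendix E.

### 6.2 Parameter Selection

In Rare Inner Product, the choice $(\rho,q)=(\delta/2,1)$ attains the first summand of (1.1), and $(\rho,q)=(1,\sqrt\delta/k)$ attains the second. Together with Section 5.2, choosing the mechanism for the largest summand proves Theorem 3.4(ii).

The first choice leaves a $\delta/2$ fraction of the users completely trackable. The definition permits this, which is a good reason to insist on a very small $\delta$. For $\gamma\le1/2$ and $0<\delta\le\gamma^2/(k^2m)$, Theorem 3.5 requires $n\gtrsim k\sqrt m/(\gamma\alpha^2\varepsilon^2)$. Since $M\lesssim dm$, Theorem 6.2 matches this up to the factors stated in Theorem 1.2.

## 7 Conclusions and Open Problems

We have determined the cost of preventing tracking up to a constant factor for single bits, and for histograms with $\gamma=0$. In both cases the earlier bounds can be improved polynomially, and a changing state gains at most a constant factor over a permanent one.

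For large domains with $\gamma>0$ our results are less complete. Theorems 3.5 and 6.2 differ by logarithmic factors and powers of $d$. They do not settle the pure case $\delta=0$, or all values of $\delta$ above $\gamma^2/(k^2m)$. It is also open how much shared randomness can reduce the factor $1/\alpha$, and what the trade-off is for large $\varepsilon$.

## A Concentration Bounds

Let $\bar X$ be the average of $n$ independent random variables in $[-1,1]$. Hoeffding's inequality states that $\Pr[|\bar X-\mathbb E\bar X|>x]\le2e^{-nx^2/2}$. If each variable has second moment at most $\sigma^2$, Bernstein's inequality gives

$$\Pr\big[|\bar X-\mathbb E\bar X|>x\big]\le2e^{-nx^2/(4\sigma^2)}\qquad\text{for }0<x\le\sigma^2.\tag{A.1}$$

## B Proofs for Section 3

### B.1 Reduction to a State Model

Identify the values with $0,\dots,2^d-1$, and fix $T$. Take as the state the whole stream $s=(X_1,\dots,X_T)$, and let $\pi_u$ be its law on value $u$. Let $Q_s$ be the law of $(t,X_t)$ for a uniform $t\in[T]$.

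The $2j$ times drawn in either experiment are distinct except with probability at most $k^2/T$. Conditioned on any distinct times, Definition 3.2 applies. So the state model with $\pi=\pi_0$ is $(\gamma,\delta_T)$-untrackable, where $\delta_T=\min\{1,\delta+k^2/T\}>0$.

Next we remove $\delta_0$. Clip each $\pi_u(s)$ to the interval $[e^{-\varepsilon}\pi_0(s),e^\varepsilon\pi_0(s)]$. By privacy, this removes mass at most $\delta_0$ and adds mass at most $\delta_0$. The lower endpoints sum to less than $1$ and the upper endpoints to more than $1$. We can therefore restore total mass $1$ within the intervals, by a further change of at most $\delta_0$.

The resulting law $\pi_u^*$ is within total variation distance $2\delta_0$ of $\pi_u$. Since $e^\varepsilon-1\le2\varepsilon$, it has the form

$$\pi_u^*=(1+2\varepsilon W_u)\pi_0,\qquad |W_u|\le1,\qquad \pi_0(W_u)=0 .$$

Let $g_u$ correspond to $W_u$ as in Theorem 4.1, and let $Q^{(t)}$ be the law of $(t,X_t)$ under $\pi_0$ for a fixed $t$. Then $Q$ is the average of the $Q^{(t)}$. Under $\pi_u^*$, the report at time $t$ has density $1+2\varepsilon g_u\ge e^{-1}$ with respect to $Q^{(t)}$.

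In the *modified experiment*, all $n$ users draw from $\pi_u^*$ in place of $\pi_u$. This changes every probability by at most $2n\delta_0\le0.02$.

**Fact B.1.** *Suppose the users' values are i.i.d., and each equals $u$ with probability $8\alpha$. Then, in the original experiment at any fixed time, with probability at least $1/2$ we have both $p_u>2\alpha$ and $\|\tilde p-p\|_\infty\le\alpha$.*

*Proof.* First, $\alpha n\ge1/2$. Otherwise the event $\tilde p_1>\alpha$ has probability at most $\beta$ when all users hold $0$, and at least $1-\beta$ when one of them switches to $1$. Privacy would then give $1-\beta\le e\beta+\delta_0$, which is false.

Thus $np_u$ is binomial with mean $8\alpha n\ge4$. By Chebyshev's inequality it exceeds a quarter of its mean with probability at least $5/9$. Finally, $\frac59(1-\beta)\ge\frac12$. ∎

We also use a standard consequence of Cauchy–Schwarz. If $P$ and $P'$ are the $n$-fold products of $R$ and $R'$, then every possibly randomized event $E$ satisfies

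$$P'(E)^2\le P(E)\big(1+\chi^2(R'\|R)\big)^n\le P(E)\,e^{n\chi^2(R'\|R)}.\tag{B.1}$$

### B.2 Proof of Theorem 3.4(i)

Fix a time $t$. For $u\ne0$, let $E_u$ be the event that $u$ is the only nonzero value whose estimate exceeds $\alpha$. These events are disjoint. If $P$ is the law of the reports when everyone holds $0$, then $\sum_{u\ne0}P(E_u)\le\beta$.

Now let each user independently hold $u$ with probability $8\alpha$, and $0$ otherwise. By Fact B.1, $E_u$ has probability at least $0.48$ in the modified experiment. There each report has density $1+16\alpha\varepsilon g_u$ with respect to $Q^{(t)}$. So (B.1) gives

$$256\,n\alpha^2\varepsilon^2\,Q^{(t)}(g_u^2)\ge\ln\frac{0.23}{P(E_u)}.$$

Average over $u\ne0$ using Jensen's inequality, and then over $t$. This yields

$$256\,n\alpha^2\varepsilon^2\max_uQ(g_u^2)\ge\ln\frac{0.23(2^d-1)}{\beta}\gtrsim\ln\frac{2^d}\beta .$$

Theorem 4.1 bounds the maximum by $C\Lambda$, with $\Lambda$ evaluated at $\delta_T$. Since $\Lambda$ is continuous in $\delta\in[0,1]$, letting $T\to\infty$ completes the proof. ∎

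### B.3 Proof of Theorem 3.5

Let $W=(W_1,\dots,W_m)$, $g=(g_1,\dots,g_m)$ and $\Sigma=Q(gg^\top)$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$. Put $r=\lceil m/2\rceil$ and $\lambda=\lambda_r$.

**Accuracy forces $\lambda$ to be large.** Let $\Pi$ be the orthogonal projection onto the span of $v_r,\dots,v_m$. Its trace is at least $m/2$, so $\Pi_{uu}\ge1/2$ for some $u$. Let $z$ be column $u$ of $\Pi$ divided by $\Pi_{uu}$. Then

$$z_u=1,\qquad \|z\|_2^2\le2,\qquad z^\top\Sigma z\le2\lambda,\qquad 8\alpha\|z\|_1\le8\alpha\sqrt{2m}\le1 .$$

Choose a time $t$ with $Q^{(t)}(\langle z,g\rangle^2)\le2\lambda$.

Define two distributions $\xi_\pm$ on values by giving each $w\in[m]$ probability $8\alpha(z_w)_\pm$, and giving the remaining mass to $0$. In the modified experiment, the event $\tilde p_u>\alpha$ has probability at least $0.48$ under $\xi_+$, by Fact B.1. Under $\xi_-$ nobody holds $u$, so it has probability at most $0.12$.

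The two report densities differ by $16\alpha\varepsilon\langle z,g\rangle$, and both are at least $e^{-1}$. Their $\chi^2$-divergence is therefore at most $512e\,\alpha^2\varepsilon^2\lambda$. Since $0.48^2>0.12$, (B.1) gives

$$n\alpha^2\varepsilon^2\lambda\gtrsim1.\tag{B.2}$$

**Untrackability forces $\lambda$ to be small.** Define $f=(f_1,\dots,f_r)$ by $f_i=\sqrt{\lambda/\lambda_i}\,\langle v_i,g\rangle$. Then $Q(f)=0$, $Q(ff^\top)=\lambda I_r$, and $\|f\|_2^2\le m$ pointwise. Put $\mu=Q_s(f)$ and $H=\mathbb E\|\mu\|_2^2$. We have

$$\sum_{i\le r}\mathbb E\big[\langle v_i,W\rangle\mu_i\big]=\sum_{i\le r}Q\big(\langle v_i,g\rangle f_i\big)=\sum_{i\le r}\sqrt{\lambda\lambda_i}\ge\frac{m\lambda}2 .$$

The left side is at most $\sqrt{mH}$, so $H\ge m\lambda^2/4$.

Let $S=\frac1j\sum_if(Y_i)$, $S'=\frac1j\sum_if(Y_i')$ and $\Phi=\langle S,S'\rangle$. Then $|\Phi|\le m$, $\mathbb E_1\Phi=H$ and $\mathbb E_2\Phi=0$. Writing $\|\cdot\|_F$ for the Frobenius norm,

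$$\sqrt{\mathbb E_2\Phi^2}=\|\mathbb E\,SS^\top\|_F=\Big\|\frac\lambda jI_r+\Big(1-\frac1j\Big)\mathbb E\,\mu\mu^\top\Big\|_F\le\frac{\lambda\sqrt m}{j}+H .$$

Apply (2.1) to $\Phi_+$, and in the opposite direction to $\Phi_-$. Since $\mathbb E_2\Phi_\pm=\frac12\mathbb E_2|\Phi|$, we get

$$H\le\sinh(\gamma)\Big(\frac{\lambda\sqrt m}{j}+H\Big)+2m\delta_T .$$

As $\sinh\gamma<0.53$, it follows that $m\lambda^2\lesssim H\lesssim\gamma\lambda\sqrt m/k+m\delta_T$. Hence $\lambda\lesssim\gamma/(k\sqrt m)+\sqrt{\delta_T}$. Combine this with (B.2) and let $T\to\infty$. ∎

## C Proofs for Section 4

For a function $f$ from reports to $[0,1]$, write $\mu=Q_s(f)$ and $\nu=Q_s(f^2)$, and let $\bar\mu$ be a median of $\mu$. Let $\mu',\nu'$ be the same quantities for an independent state $s'$, and put $\Delta=\mu-\mu'$. Since $\mathbb EW=0$,

$$Q(gf)=\mathbb E[W\mu]\le\min\big\{\mathbb E|\Delta|,\ \mathbb E|\mu-\bar\mu|\big\}.\tag{C.1}$$

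For $0<\eta\le1/2$, define

$$Z_i=f(Y_i)-f(Y_i'),\qquad M_\pm=\prod_{i\le j}(1\pm\eta Z_i).$$

In the one-user experiment $\mathbb E_1M_\pm=1$. In the two-user experiment, given the states, the $Z_i$ are i.i.d. with mean $\Delta$ and second moment at most $\nu+\nu'$.

### C.1 A Tail Bound for the States

**Lemma C.1.** *For every $f$ with values in $[0,1]$ and every $x\ge0$,*

$$\Pr\Big[|\Delta|\ge\tfrac14(\nu+\nu')+x\Big]\le4e^{\gamma-kx/48}+2\delta .$$

*Proof.* We may assume $kx\ge48$, since otherwise the right side exceeds $1$. Take $\eta=1/8$, and let $E$ be the event $\max\{M_+,M_-\}>e^{jx/16}$. By Markov's inequality, its one-user probability is at most $2e^{-kx/48}$.

Fix states with $|\Delta|\ge\frac14(\nu+\nu')+x$, and let $\sigma$ be the sign of $\Delta$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,

$$\mathbb E\big[(1+\sigma\eta Z_i)^{-1}\mid s,s'\big]\le1-\frac{|\Delta|}8+\frac{\nu+\nu'}{32}\le e^{-x/8}.$$

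Markov's inequality for $1/M_\sigma$ shows that, given these states, $E$ has probability at least $1-e^{-jx/16}\ge1/2$. The claim follows by applying untrackability to $E$. ∎

This already proves Theorem 4.1 when $\gamma>1/5$. Take $f=g_+$. By (C.1), $Q(f^2)\le\mathbb E|\Delta|$, while $\mathbb E(\nu+\nu')=2Q(f^2)$. Hence

$$\tfrac12Q(g_+^2)\le\mathbb E\Big[|\Delta|-\tfrac14(\nu+\nu')\Big]\le\int_0^1\min\{1,4e^{\gamma-kx/48}\}\,dx+2\delta\lesssim\frac{1+\gamma}k+\delta .$$

Replacing $W$ by $-W$ gives the same bound for $g_-$, and $Q(g^2)\le1$ always holds.

The theorem is trivial when $\delta>1/25$. Moreover, if $\gamma<\sqrt\delta$, raising $\gamma$ to $\sqrt\delta$ changes $\Lambda$ by at most a constant factor. **For the rest of this appendix we therefore assume**

$$\sqrt\delta\le\gamma\le1/5.\tag{C.2}$$

In particular, $e^\ell\le e/\delta\le\delta^{-2}$.

### C.2 Bounded Statistics

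Here $\|\cdot\|_2$ denotes the $L^2$ norm over the state.

**Lemma C.2.** *Let $F$ map $j$ reports to $[0,1]$. Let $\psi(s)=\mathbb E[F\mid s]$, and let $\bar\psi$ be a median of $\psi$. Then $\|\psi-\bar\psi\|_2\lesssim\sqrt\gamma\,\bar\psi+\sqrt\delta$.*

*Proof.* Applying (2.1) to $F(Y)F(Y')$ gives $\mathbb E\psi^2\le e^\gamma(\mathbb E\psi)^2+\delta$. Let $\sigma$ be the standard deviation of $\psi$. The mean and a median differ by at most $\sigma$, so

$$\sigma\le\sqrt{e^\gamma-1}\,(\bar\psi+\sigma)+\sqrt\delta .$$

Now use $\sqrt{e^\gamma-1}\le1/2$ and $\|\psi-\bar\psi\|_2\le2\sigma$. ∎

**Lemma C.3.** *Let $f$ take values in $[0,1]$, with $Q(f^2)\le\ell/k$. For every set $\mathcal R$ of states,*

$$\mathbb E\big[|\mu-\bar\mu|;\mathcal R\big]\lesssim\frac{\sqrt{\gamma\Pr[\mathcal R]}}{k}+\delta\|f\|_\infty .$$

*Proof.* If $k\le3$, this follows from Lemma C.2 with $F=f$ and Cauchy–Schwarz. Assume $k\ge4$.

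Let $K=136$, and let $\mathcal G$ be the event that $|\Delta|$ and $\nu+\nu'$ are both at most $K\ell/k$. We first show that $\Pr[\mathcal G^c]\lesssim\delta$. If $\ell=k$, then $\mathcal G$ always holds. Otherwise $e^{-\ell}\le\delta$, and we apply Lemma C.1 to $f^2$ with $x=48\ell/k$. Since $f^4\le f^2$, except with probability $O(\delta)$ we have

$$\nu<\tfrac53\nu'+64\ell/k .$$

The event $\nu'\le2\ell/k$ has probability at least $1/2$ and is independent of $s$. Thus $\Pr[\nu>68\ell/k]\lesssim\delta$, and the same holds for $\nu'$. Applying Lemma C.1 to $f$, with the same $x$, now gives $\Pr[\mathcal G^c]\lesssim\delta$.

Take $\eta=1/(16K)$ and $G=(M_++M_-)/2$. Then $G\ge0$ and $\mathbb E_1G=1$, while

$$\mathbb E_2[G\mid s,s']=\frac{(1+\eta\Delta)^j+(1-\eta\Delta)^j}{2}\ge1+\binom j2\eta^2\Delta^2.\tag{C.3}$$

We have $(1+y)^3\le1+3y+4y^2$ for $|y|\le1$. So on $\mathcal G$, by convexity of the cube,

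$$\mathbb E_2[G^3\mid s,s']\le(1+7\eta K\ell/k)^j\le e^{\ell/4}\le\delta^{-1/2}.$$

Pointwise, $G\le\min\{G,\delta^{-1/2}\}+\delta G^3$. Applying (2.1) to the first term gives

$$\mathbb E_2[G;\mathcal G]\le e^\gamma+2\sqrt\delta .$$

Together with (C.3) and (C.2), this implies

$$\binom j2\eta^2\,\mathbb E[\Delta^2;\mathcal G]\le e^\gamma-1+2\sqrt\delta+\Pr[\mathcal G^c]\lesssim\gamma .$$

Finally, for each $s$ we have $|\Delta|\ge|\mu-\bar\mu|$ with probability at least $1/2$ over $s'$. Therefore

$$\mathbb E\big[|\mu-\bar\mu|;\mathcal R\big]\le2\,\mathbb E\big[|\Delta|;s\in\mathcal R\big]\le2\sqrt{\Pr[\mathcal R]\,\mathbb E[\Delta^2;\mathcal G]}+2\|f\|_\infty\Pr[\mathcal G^c].\qquad∎$$

### C.3 Rare Reports

**Lemma C.4.** *Let $A$ be a set of reports with $Q(A)\le\ell/k$, and let $\mu=Q_s(A)$. Then*

$$k\,\mathbb E|\mu-\bar\mu|\lesssim k\delta+\sqrt\delta+\gamma\min\{1,kQ(A)\}+\sqrt\gamma\,\Big(\frac{kQ(A)}{\ell}\Big)^{2/3}.$$

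*Proof.* Put $U=k|\mu-\bar\mu|$, $h=k\bar\mu$ and $z=h/\ell$. Since $\bar\mu\le2Q(A)$, it suffices to prove

$$\mathbb EU\lesssim k\delta+\sqrt\delta+\gamma\min\{1,h\}+\sqrt\gamma\,z^{2/3}.\tag{C.4}$$

If $z\ge1/512$, this follows from Lemma C.3 with $f=\mathbf 1_A$. Assume $z<1/512$.

**The test.** Let $r\in[j]$ satisfy $r\ge h$, and set $B=\lfloor j/r\rfloor$. Then $k/(6r)\le B\le k/(2r)$. Form $r$ disjoint blocks of $B$ reports, and let $F$ indicate that every block contains a report in $A$. Then

$$\psi=y(\mu)^r,\qquad\text{where }y(x)=1-(1-x)^B .$$

Writing $\bar y=y(\bar\mu)$, the number $\bar y^{\,r}$ is a median of $\psi$. We have $B\bar\mu\le1/2$. Also, $y$ is increasing, and its derivative is at least $B/e$ on $[0,1/B]$. Hence

$$\frac h{12r}\le\bar y\le\frac h{2r},\qquad |y(\mu)-\bar y|\gtrsim\min\{1,U/r\}.\tag{C.5}$$

If $h\le1$ we may take $r=1$. Lemma C.2 then gives

$$\|\min\{1,U\}\|_2\lesssim\sqrt\gamma\,h+\sqrt\delta\qquad(h\le1).\tag{C.6}$$

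In addition, Lemma C.3 with $\mathcal R=\{U>1\}$ gives

$$\mathbb E[U;U>1]\lesssim\sqrt\gamma\,\|\min\{1,U\}\|_2+k\delta.\tag{C.7}$$

Now fix $r=\max\{1,\lceil\ell z^{1/3}/64\rceil\}$ and $w=h/r$. Then $w\le64z^{2/3}\le1$.

**Case 1: $r=1$.** Here $h=w\le1$. Inequalities (C.6) and (C.7) give $\mathbb EU\lesssim\sqrt\gamma\,w+\sqrt\delta+k\delta$, which implies (C.4).

**Case 2: $r\ge2$.** Here $r\le\ell z^{1/3}/32\le j$, so $w\ge32z^{2/3}$ and $\bar y\ge z^{2/3}$. Consequently

$$\bar y^{\,-r}\le\exp\Big(\frac\ell{32}\,z^{1/3}\ln z^{-2/3}\Big)\le e^{\ell/8}\le\delta^{-1/4}.$$

Lemma C.2 and (C.2) now give

$$\big\|(y(\mu)/\bar y)^r-1\big\|_2\lesssim\sqrt\gamma+\delta^{1/4}\lesssim\sqrt\gamma .$$

For every $x\ge0$ we have $|x^r-1|\ge\frac12\min\{1,r|x-1|\}$. By (C.5), $r|y(\mu)/\bar y-1|\gtrsim\min\{1,U/w\}$. So $\|\min\{1,U/w\}\|_2\lesssim\sqrt\gamma$, and therefore

$$\mathbb E[U;U\le w]\lesssim w\sqrt\gamma\lesssim\sqrt\gamma\,z^{2/3},\qquad\Pr[U>w]\lesssim\gamma .$$

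It remains to bound $\mathbb E[U;U>w]$. If $h>1$, Lemma C.3 bounds it by $O(\gamma+k\delta)$. If $h\le1$, then Cauchy–Schwarz, (C.7) and (C.6) give

$$\begin{aligned}\mathbb E[U;U>w]&\le\mathbb E[\min\{1,U\};U>w]+\mathbb E[U;U>1]\\&\lesssim\sqrt\gamma\,\|\min\{1,U\}\|_2+k\delta\\&\lesssim\gamma h+\sqrt\delta+k\delta .\end{aligned}$$

Either way, (C.4) holds. ∎

### C.4 Proof of Theorem 4.1

By Section C.1 we may assume (C.2). By symmetry it suffices to bound $\lambda=Q(g_+^2)$, which we may take to be positive. Put $\tau=\sqrt{k\lambda/\ell}$, $f=\min\{g_+/\tau,1\}$ and $A_x=\{g>x\}$. Pointwise,

$$g_+^2=\tau gf+\int_\tau^\infty g\,\mathbf 1_{A_x}\,dx .$$

We have $Q(f^2)\le\ell/k$ and $\tau\|f\|_\infty\le1$. So (C.1) and Lemma C.3 give

$$k\tau\,Q(gf)\lesssim\tau\sqrt\gamma+k\delta .$$

The set $A_x$ is empty for $x\ge1$. For $x\ge\tau$, Markov's inequality gives $kQ(A_x)\le k\lambda/x^2=\ell(\tau/x)^2\le\ell$. So (C.1) and Lemma C.4 give

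$$k\int_\tau^\infty Q(g\mathbf 1_{A_x})\,dx\lesssim k\delta+\sqrt\delta+\gamma\int_0^\infty\min\Big\{1,\frac{k\lambda}{x^2}\Big\}dx+\sqrt\gamma\int_\tau^\infty\Big(\frac\tau x\Big)^{4/3}dx .$$

The two integrals on the right equal $2\sqrt{k\lambda}$ and $3\tau$. Adding the two contributions,

$$k\lambda\lesssim k\delta+\sqrt\delta+\sqrt{k\lambda}\,\Big(\gamma+\sqrt{\gamma/\ell}\Big).$$

Hence $k\lambda\lesssim k\delta+\sqrt\delta+\gamma^2+\gamma/\ell$, as required. ∎

## D Privacy, Accuracy and Trackability of the Single-Bit Mechanisms

### D.1 Proof of Theorem 5.1

**Privacy.** Both $\theta_1/\theta_0$ and $(1-\theta_0)/(1-\theta_1)$ lie in $[1,1+\varepsilon/2]$. So the state is $\varepsilon$-LDP, and the stream is a post-processing of it.

**Accuracy.** We have $\mathbb E\bar X=q(1-\theta-\theta\varepsilon p_1/2)$. Apply (A.1) with $\sigma^2=q$ and $x=q\theta\varepsilon\alpha/2$. The error exceeds $\alpha$ with probability at most $2\exp(-nq\theta^2\varepsilon^2\alpha^2/16)\le\beta$.

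**Trackability.** Let $o=\theta_u/(1-\theta_u)\le2\theta$. For a string $x$ of at most $k$ bits, let $R(x)$ be its probability under i.i.d. $\mathrm{Ber}(q)$ bits. Its probability under the mechanism is

$$P(x)=\frac{R(x)D(x)}{1+o},\qquad D(x)=1+o\,(1-q)^{-|x|}\,\mathbf 1[x\text{ is all zeros}],$$

where $|x|$ is the length of $x$. The ratio of the one-user probability to the two-user probability is therefore

$$\frac{P(xx')}{P(x)P(x')}=\frac{(1+o)\,D(xx')}{D(x)\,D(x')}.$$

Since $(1-q)^{-1}\le e^{2q}$, each of the four factors lies in $[1,1+2\theta e^{2qk}]$. This bounds the ratio in both directions. ∎

### D.2 Proof of Theorem 5.2

**Privacy and accuracy.** With $a=\tanh(\varepsilon/2)$, the state is an $\varepsilon$-LDP randomized response. The estimate is unbiased, and by Hoeffding's inequality its error exceeds $\alpha$ with probability at most $2\exp(-n\alpha^2a^2b^2/2)\le\beta$.

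**Trackability.** Put $h=u\operatorname{artanh}a$ and $\kappa=\operatorname{artanh}b\le2b$. A string of $i$ reports with sum $S$ has probability

$$(2\cosh\kappa)^{-i}\,\frac{\cosh(h+\kappa S)}{\cosh h}.$$

If the two sets of reports have sums $S$ and $S'$, the logarithm of the one-user to two-user ratio is

$$\ln\frac{\cosh(h+\kappa S+\kappa S')\cosh h}{\cosh(h+\kappa S)\cosh(h+\kappa S')}=\int_0^{\kappa S}\!\!\int_0^{\kappa S'}\operatorname{sech}^2(h+x+y)\,dy\,dx .$$

Its absolute value is at most $4b^2|SS'|$. If $\ell=k$, then $|SS'|\le k\ell$ always, and we are done.

Otherwise, condition on the states and apply Hoeffding's inequality. In either experiment, except with probability $\delta$, both $|S|$ and $|S'|$ are at most $kb+\sqrt{2k\ln(4/\delta)}\lesssim\sqrt{k\ell}$. So the log-ratio has absolute value $O(b^2k\ell)$ outside a set that has probability at most $\delta$ under each law. ∎

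## E Privacy, Accuracy and Trackability of the Histogram Mechanisms

### E.1 Proof of Theorem 6.1

**Privacy.** The state depends on $u$ only through one $\varepsilon$-LDP randomized response.

**Accuracy.** A user with value $u$ contributes a term in $\{-1,0,1\}$ to the sum defining $\tilde p_w$. Its second moment is $\rho q$, and its mean is $\rho q\tanh(\varepsilon/2)\mathbf 1[u=w]$. Apply (A.1) with $\sigma^2=\rho q$ and $x=\alpha\rho q\tanh(\varepsilon/2)$, and take a union bound over the $2^d$ values $w$.

**Trackability.** In either experiment, all reports equal $\bot$ with probability at least $1-2\rho$. So the total variation distance is at most $2\rho$.

If $\rho=1$, the set of times at which the report differs from $\bot$ is independent of the states, and has the same law in both experiments. Given this set, the two experiments have the same law unless it meets both $J$ and $J'$. That happens with probability at most $|J||J'|q^2\le k^2q^2/4$. ∎

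### E.2 Proof of Theorem 6.2

Take

$$a=\frac{c\,\varepsilon}{\sqrt{M\ln(1/\delta_0)}},\qquad b^2=\frac{c\,\gamma}{k\sqrt M\,\ln^{3/2}(2M/\delta)} .$$

**Privacy.** Each of the $M$ independent state bits is $4a$-LDP. By Theorem 2.1, the laws of the state on any two values are $(\varepsilon,\delta_0)$-close.

**Trackability.** For a fixed value, the coordinates are independent in both experiments. By Theorem 5.2, each coordinate is $(\gamma_1,\delta/(2M))$-untrackable with $\gamma_1=O\big(c\gamma/\sqrt{M\ln(2M/\delta)}\big)$. For small enough $c$, Theorem 2.1 with $\delta'=\delta/2$ gives $(\gamma,\delta)$-untrackability.

**Accuracy.** We have $\mathbb E\tilde p_w=\sum_up_u\langle\phi(u),\phi(w)\rangle/M$, which is within $\alpha/2$ of $p_w$. The quantity $ab\,\tilde p_w$ is an average of $nM$ independent signs. By Hoeffding's inequality and a union bound, the probability that some estimate deviates from its mean by more than $\alpha/2$ is at most $2^{d+1}\exp(-nMa^2b^2\alpha^2/8)$. For the stated $n$, this is at most $\beta$. ∎
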